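\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\hd}{\mathrm{H}}
\newcommand{\tl}{\mathrm{T}}

\begin{document}

\title{A Short Proof That the Zhou--Bruck Scheme Generates Random Bits from Loaded Dice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhou and Bruck showed that any algorithm that generates random bits from every biased coin, at every input length, can be turned into one that generates random bits from independent rolls of a loaded $m$-sided die. We give a short proof of their theorem. The existing proofs divide the inputs into equiprobable classes and match each class bijectively with a product of binary classes. Our proof needs neither the classes nor the bijection. It is a single induction, whose step reweights the die and compares the coefficients of a polynomial in one variable.
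\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{his} paper concerns the generation of exactly unbiased bits from an i.i.d.\ source with a finite alphabet and an unknown distribution. For a coin, the first method was given by von Neumann \cite{Neumann1951}. Elias \cite{Elias1972} and Peres \cite{Peres1992} later found methods whose output per toss approaches the entropy. Both have been extended individually to dice: see \cite{Elias1972,Juels2000} for the first and \cite{Pae2015} for the second.

In 2012, Zhou and Bruck \cite{ZhouBruck} found a reduction that works for all binary algorithms at once. It distributes the binary digits of the rolls over the nodes of a tree, runs the binary algorithm at each node, and concatenates the results. Their main theorem \cite[Theorem 3]{ZhouBruck} says that the resulting bits are independent and unbiased, although the sequences at the nodes are dependent. Pae \cite{Pae2016,PaeTrees} gave a shorter proof and extended the theorem to arbitrary binary trees; his is the simplest earlier proof that we know. More recently, Garivier \cite[Proposition 13]{Garivier2026} gave a brief argument for one particular binary algorithm, the exhaustive Peres transform. All of these arguments use a product structure on the input sequences with given symbol counts.

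Here we prove the theorem, in its full generality, without that structure. We append the outputs of the nodes one at a time. The bits produced so far affect the next node only through the number of rolls that reach it. Since those bits are unbiased for \emph{every} die, they remain unbiased when that number is revealed. Hence the next output can be appended.

Section \ref{sec_existing} fixes the definitions and reviews the existing proofs. Section \ref{sec_dice} describes the scheme and proves the theorem. For completeness, it also proves the companion result \cite[Theorem 7]{ZhouBruck} that the scheme preserves asymptotic optimality. Section \ref{sec_conclusion} concludes. We do not treat the separate problem, also studied in \cite{ZhouBruck}, of generating a prescribed number of bits.

\section{Existing Algorithms and Proofs}
\label{sec_existing}

\subsection{Algorithms for Biased Coins}

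We write $\phi$ for the empty sequence, $|y|$ for the length of $y$, and $u+v$ for concatenation. A random sequence $Y\in\{0,1\}^*$ is \emph{fair} if $P[Y=y]$ depends on $y$ only through $|y|$. Equivalently, given its length, $Y$ consists of independent unbiased bits. This is the meaning of ``independent and unbiased'' in \cite{ZhouBruck}.

A \emph{binary algorithm} is a function
$$\Psi:\{\hd,\tl\}^*\rightarrow\{0,1\}^*$$
such that $\Psi(C_r)$ is fair whenever $C_r$ consists of a fixed number $r\geq 0$ of independent tosses of a coin, whatever its probability $q$ of $\hd$. It is enough to require this for $0<q<1$, because the cases $q=0,1$ follow by continuity. The simplest example is von Neumann's rule, which reads the tosses in pairs, writes $1$ for HT and $0$ for TH, and discards everything else. The algorithms of Elias and Peres are further examples.

\subsection{Existing Proofs for Loaded Dice}

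Zhou and Bruck start from a property of $\Psi$ taken from \cite{ZhouMarkov}: among the inputs with given numbers of H's and T's, outputs of equal length have equally many preimages. They show by a decoding procedure that permuting the sequences at the nodes always gives the tree of exactly one sequence of rolls. They then show that the resulting classes of inputs are equiprobable, match preimages within each class, and sum over the classes \cite[Lemmas 1 and 4--6]{ZhouBruck}.

Pae organizes the argument around three facts. First, a function has fair output for every die if and only if its multiset image on each class of sequences with given symbol counts contains outputs of equal length equally often \cite[Lemma 4]{PaeTrees}. Second, such multisets are closed under concatenation. Third, the tree maps each class bijectively onto a product of binary classes. The last fact is his Structure Lemma \cite[Lemma 8]{PaeTrees}, proved by constructing the inverse map recursively.

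We use none of these statements, but we borrow one idea. The characterizations by classes come from the linear independence of the class probabilities as functions of the source distribution; see \cite{ZhouMarkov}, and \cite[Lemma 1]{Seroussi2014} for a general characterization. Our comparison of coefficients is a one-variable form of that argument, familiar in statistics as the completeness of the binomial family, and our reweighting is ordinary exponential tilting. The simplification comes from applying them to the \emph{output accumulated so far}, instead of to $\Psi$.

\section{Generalization for Loaded Dice}
\label{sec_dice}

\subsection{An Example}

Write the faces $0,1,2$ of a three-sided die as TT, TH, HT. The rolls $X=201120$ become
$$\textrm{HT, TT, TH, TH, HT, TT}.$$
The first letters form $X_\phi=\textrm{HTTTHT}$. The letters after an initial T form $X_\tl=\textrm{THHT}$, and those after an initial H form $X_\hd=\textrm{TT}$. With von Neumann's rule, the output is
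$$\Psi(X_\phi)+\Psi(X_\tl)+\Psi(X_\hd)=11+01+\phi=1101.$$

For random rolls, once $X_\phi$ is known, $X_\tl$ is a sequence of independent tosses of known length. So the only issue in appending $\Psi(X_\tl)$ is whether $\Psi(X_\phi)$ is still fair when this length is given.

\subsection{The Universal Scheme}

Let $X=x_1\ldots x_n$ be independent rolls of a die with distribution $\rho=(p_0,\ldots,p_{m-1})$, where $m\geq 2$ and zero probabilities are allowed. Put $b=\lceil\log_2 m\rceil-1$, and identify each face with its binary expansion of length $b+1$, written with T for $0$ and H for $1$.

The \emph{nodes} are the words over $\{\hd,\tl\}$ of length at most $b$, listed by increasing length as $\phi,\tl,\hd,\tl\tl,\tl\hd,\ldots$\,. For a node $\gamma$, form $X_\gamma$ by taking, in order, the rolls that begin with $\gamma$ and recording the next letter of each. The scheme of Zhou and Bruck outputs
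\begin{equation}\label{eq_scheme}
\Psi(X_\phi)+\Psi(X_\tl)+\Psi(X_\hd)+\Psi(X_{\tl\tl})+\cdots,
\end{equation}
with one term for each node.

\begin{Theorem}[Zhou and Bruck]\label{thm_main}
For every binary algorithm $\Psi$, every $m$-sided die with $m\geq2$, and every number $n$ of independent rolls, the output (\ref{eq_scheme}) is fair.
\end{Theorem}

\subsection{Proof of Theorem \ref{thm_main}}

Let $\pi_\gamma$ be the probability that a roll begins with $\gamma$. The \emph{coin of} a node $\gamma$ shows H with probability $q_\gamma=\pi_{\gamma\hd}/\pi_\gamma$; if $\pi_\gamma=0$, we take $q_\gamma=1/2$. We first record a standard consequence of independence.

\begin{Lemma}\label{lem_coin}
Given $|X_\gamma|=r$ and the sequences at all nodes listed before $\gamma$, the sequence $X_\gamma$ consists of $r$ independent tosses of the coin of $\gamma$.
\end{Lemma}

\begin{IEEEproof}
Reveal which rolls begin with $\gamma$, and reveal all other rolls completely. This determines $|X_\gamma|$. It also determines the sequences at the earlier nodes, since a roll beginning with $\gamma$ contributes to them only the letters of $\gamma$. We have conditioned on each roll separately, so the rolls remain independent, and each one beginning with $\gamma$ continues with H with probability $q_\gamma$. Averaging over the extra information revealed gives the claim.
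\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm_main}]
Fix $m$ and $n$. We show by induction on $j$ that the concatenation of the first $j$ terms of (\ref{eq_scheme}) is fair \emph{for every die}. For $j=0$ it is empty, hence fair. Suppose that the claim holds for the concatenation $W$ of the terms before the node $\gamma$. Fix a die, and let $N=|X_\gamma|$.

For $t>0$, make a new die by multiplying the probability of each face that begins with $\gamma$ by $t$, and then dividing all probabilities by their sum $c_t>0$. The probability of each sequence of rolls is multiplied by $t^N/c_t^n$. Writing $P_t$ for probability under the new die, we get
\begin{equation}\label{eq_tilt}
\sum_{r=0}^n P[W=u,\,N=r]\,t^r=c_t^n\,P_t[W=u].
\end{equation}
By the induction hypothesis, the right side depends on $u$ only through $|u|$. Polynomials that agree for all $t>0$ have the same coefficients, so $P[W=u,\,N=r]$ also depends on $u$ only through $|u|$.

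Let $C_r$ denote $r$ independent tosses of the coin of $\gamma$. By Lemma \ref{lem_coin},
\begin{multline}\label{eq_append}
P[W=u,\,\Psi(X_\gamma)=v]\\
=\sum_{r=0}^n P[W=u,\,N=r]\;P[\Psi(C_r)=v].
\end{multline}
Since $\Psi(C_r)$ is fair, this depends on $u$ and $v$ only through their lengths. Summing over the $|y|+1$ ways to write $y=u+v$, we see that $P[W+\Psi(X_\gamma)=y]$ depends only on $|y|$, which closes the induction.
\end{IEEEproof}

The use of more than one distribution cannot be avoided: it is not enough for $\Psi$ to work for the coins of the nodes. To see this, roll a uniform four-sided die twice, so that every $q_\gamma$ equals $1/2$. Consider the function that copies inputs of length two, writing $0$ for T and $1$ for H, and returns $\phi$ on all other inputs. Its output is fair for the unbiased coin at every input length. Yet with this function, (\ref{eq_scheme}) equals $01$ with probability $1/4$ and never equals $00$.

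\subsection{Optimality}

Let $\eta(s)=-s\log_2s$, with $\eta(0)=0$. The entropy of a coin is $h(q)=\eta(q)+\eta(1-q)$, and that of the die is $H(\rho)=\sum_i\eta(p_i)$. A binary algorithm is \emph{asymptotically optimal} if $E|\Psi(C_r)|/r\rightarrow h(q)$ as $r\rightarrow\infty$, for every $q$. This is automatic for $q=0,1$, since a constant fair sequence is empty.

The argument for the next theorem is Pae's \cite{PaeTrees}, with the passage to random input lengths written out.

\begin{Theorem}[Zhou and Bruck]\label{thm_optimal}
Let $k$ be the length of (\ref{eq_scheme}). If $\Psi$ is asymptotically optimal, then for every die,
$$\lim_{n\rightarrow\infty}\frac{E[k]}{n}=H(\rho).$$
\end{Theorem}

\begin{IEEEproof}
Fix a node $\gamma$, and let $e(r)=E|\Psi(C_r)|$ for the coin of $\gamma$. For each $\epsilon>0$ there is a constant $K$ such that
$$|e(r)-r\,h(q_\gamma)|\leq\epsilon r+K\quad\textrm{for all }r\geq0.$$
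With $N=|X_\gamma|$, Lemma \ref{lem_coin} gives $E|\Psi(X_\gamma)|=E[e(N)]$. Since $E[N]=n\pi_\gamma$, this is within $\epsilon n+K$ of $n\pi_\gamma h(q_\gamma)$. Summing over the finitely many nodes,
\begin{align*}
\lim_{n\rightarrow\infty}\frac{E[k]}{n}
&=\sum_\gamma\pi_\gamma h(q_\gamma)\\
&=\sum_\gamma\bigl(\eta(\pi_{\gamma\tl})+\eta(\pi_{\gamma\hd})-\eta(\pi_\gamma)\bigr).
\end{align*}
The last sum telescopes to $\sum_i\eta(p_i)-\eta(1)=H(\rho)$.
\end{IEEEproof}

\subsection{Other Trees}

The same proofs give Pae's extension \cite[Theorem 6]{PaeTrees}. Represent the faces by the words of any binary prefix code, and let the nodes be the proper prefixes of these words. Lemma \ref{lem_coin} needs only that no node listed before $\gamma$ begins with $\gamma$. So the proof of Theorem \ref{thm_main} applies unchanged to any set of nodes listed by increasing length, and that of Theorem \ref{thm_optimal} applies when all nodes are used.

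The terms may also be concatenated in any other fixed order. To see this, run the same induction with $W$ as the tuple of earlier outputs, and with the hypothesis that $P[W=u]$ depends only on the lengths of the entries of $u$. Equations (\ref{eq_tilt}) and (\ref{eq_append}) carry this hypothesis to the next node. At the end, sum over the ways of cutting $y$ into one piece for each node, in the desired order.

\section{Conclusion}
\label{sec_conclusion}

We have derived the theorem of Zhou and Bruck from two identities. Identity (\ref{eq_tilt}) shows that the output so far stays fair given the number of rolls that reach the next node, and identity (\ref{eq_append}) appends the output of that node. In contrast with \cite{ZhouBruck,PaeTrees}, the proof never counts sequences or reconstructs the rolls from the tree, and it uses the binary algorithm only through its definition.

\end{document}
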